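# A Short Computer-Free Proof of the Size Dichotomy for 2-Manhattan Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A profile of strict preference orders is *2-Manhattan* if its voters and alternatives have positions in the plane such that each voter ranks the alternatives by increasing $\ell_1$-distance. Chen, Nöllenburg, Simola, Villedieu, and Wallinger proved that all such profiles with $n$ voters and $m$ alternatives are 2-Manhattan exactly when $n\le 2$, $m\le 3$, or $n+m\le 8$. Their proof combines a case analysis of voter positions with a computer search through 8792 profiles.

We give a short, self-contained proof that needs no computer. The negative results follow by asking which alternatives are extreme along the coordinate axes, after a rotation by $45^\circ$. Three explicit constructions and one combinatorial lemma replace the search.

## 1 Introduction

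Spatial models explain a voter's ranking by placing her among the alternatives, with nearer alternatives ranked higher. A basic question about such a model is how many voters and alternatives it can always accommodate.

For the Euclidean distance, Bogomolnaia and Laslier [1] showed that dimension $\min(n,m-1)$ suffices for $n$ voters and $m$ alternatives. Bulteau and Chen [2] verified by computer that the plane suffices for three voters and seven alternatives. The bound $\min(n,m-1)$ also holds for the Manhattan distance [3] and for the other $p$-norms [3, 6]. Escoffier, Spanjaard, and Tydrichová [4] showed that in the Manhattan plane at most four alternatives can be ranked last, and that the largest number of distinct orders on four alternatives is 19. Chen et al. [3] determined which profile sizes always fit into this plane.

**Theorem 1** (Chen et al. [3]). *All strict profiles with $n$ voters and $m$ alternatives are 2-Manhattan if and only if*
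$$n\le 2,\quad\text{or}\quad m\le 3,\quad\text{or}\quad (n\le 3\text{ and }m\le 5),\quad\text{or}\quad (n\le 4\text{ and }m\le 4).$$

Their proof is the only earlier one we know. Its negative results for $(n,m)=(3,6)$ and $(5,4)$ classify the relative positions of the voters and follow the alternatives through a division of the plane into sixteen regions. Its positive results for $(3,5)$ and $(4,4)$ come from running a solver on 7021 and 1771 profiles, respectively.

**Our contribution.** We prove Theorem 1 in full and from first principles.

For the negative results, we locate the alternatives instead of the voters. A single lemma forces alternatives to be extreme. It settles $(4,5)$ immediately and $(3,6)$ in a few lines, using a different, cyclically symmetric profile. For $(5,4)$ we keep the profile of [3] and add up four inequalities.

For $(4,4)$, one arrangement of four points serves every profile, up to relabeling and the choice of a small parameter. For $(3,5)$, we ask whether every two voters agree on some triple of alternatives. If they do, two clusters of alternatives suffice. If they do not, the alternatives fit near the boundary of a square centered at one voter.

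**Paper structure.** Section 2 fixes notation. Section 3 treats large dimensions, which covers $n\le2$ and $m\le3$. Section 4 gives two necessary conditions for planar embeddings. Section 5 presents the three counterexamples and embeds all smaller profiles. Section 6 concludes.

## 2 Preliminaries

A *profile* consists of a set $\mathcal A$ of $m$ alternatives and $n$ voters, each with a strict linear order $\succ$ on $\mathcal A$. Orders may repeat. We write $\{b,c\}\succ a$ if $b\succ a$ and $c\succ a$, and $\mathsf{rk}_v(a)$ for the number of alternatives that voter $v$ prefers to $a$. Two voters *agree on* a set if they order it in the same way.

A *cost function* for a voter is a map $f\colon\mathcal A\to\mathbb R$ with $f(a)<f(b)$ whenever she prefers $a$ to $b$. A cost function on a subset of $\mathcal A$ extends to all of $\mathcal A$: insert the missing values one at a time.

**Embeddings.** An *embedding* assigns points to the voters and alternatives so that the distance from each voter is a cost function for her. We identify voters and alternatives with their points. A profile is *$d$-Manhattan* if it has an embedding in $(\mathbb R^d,\|\cdot\|_1)$. This property survives the deletion of voters and alternatives.

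**The two-dimensional case.** Since $|x|+|y|=\max\{|x+y|,|x-y|\}$, the $\ell_1$-plane and the $\ell_\infty$-plane are isometric [5]. In Sections 4 and 5, all embeddings use the distance
$$D(v,a)=\max\{|x_a-x_v|,\,|y_a-y_v|\}=\max_s\,\langle s,a-v\rangle .$$
Here $(x_a,y_a)$ are the coordinates of $a$, and $s$ ranges over the four *directions* east $(1,0)$, west $(-1,0)$, north $(0,1)$, and south $(0,-1)$. Reflecting a coordinate or exchanging the two coordinates preserves $D$.

## 3 Embeddings in Large Dimensions

For completeness, we give a condensed form of the two constructions in [3].

**Proposition 1.** *Every profile is $d$-Manhattan for $d\ge\min(n,m-1)$.*

*Proof.* It suffices to treat $d=n$ and $d=m-1$.

For $d=n$, let $s_i\in\{\pm1\}^n$ have exactly its first $i$ entries positive. These vectors form a basis, because $s_1+s_n=2e_1$ and $s_i-s_{i-1}=2e_i$ for $i\ge2$. Place each alternative $a$ so that $\langle s_i,a\rangle=-\mathsf{rk}_i(a)$ for all $i$, and place voter $i$ at $Ms_i$. For large $M$, their distance is $nM+\mathsf{rk}_i(a)$.

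For $d=m-1$, place alternative $m$ at the origin and alternative $j<m$ at $2me_j$. Give voter $v$ the $j$th coordinate $m+\mathsf{rk}_v(m)-\mathsf{rk}_v(j)\in[0,2m]$. Her distance to any alternative $j\le m$ is then $\|v\|_1+2(\mathsf{rk}_v(j)-\mathsf{rk}_v(m))$. ∎

## 4 Necessary Conditions for 2-Manhattan Embeddings

Fix an embedding. Voter $v$ *sees* $a$ in direction $s$ if $D(v,a)=\langle s,a-v\rangle$. She sees each alternative in at least one direction.

An alternative $a\in B\subseteq\mathcal A$ is *extreme in $B$*, in direction $s$, if $\langle s,a\rangle>\langle s,b\rangle$ for all $b\in B\setminus\{a\}$. No two members of $B$ are extreme in the same direction. Hence at most four are extreme, and if four are, each is extreme in exactly one direction.

Part (i) of the next lemma is Observation 1 of [3] in rotated coordinates, and it also underlies Proposition 2 of [4]. Part (ii) reworks the bounding-box argument used in [3] for the size $(4,5)$.

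**Lemma 1.** *Every embedding has the following properties.*

*(i) If $v$ sees $a$ in direction $s$ and prefers $b$ to $a$, then $\langle s,b\rangle<\langle s,a\rangle$. In particular, her last choice is extreme in $\mathcal A$.*

*(ii) Let $a\in B\subseteq\mathcal A$. If for all $b,c\in B\setminus\{a\}$, possibly equal, some voter has $\{b,c\}\succ a$, then $a$ is extreme in $B$.*

*Proof.* (i) We have $\langle s,b-v\rangle\le D(v,b)<D(v,a)=\langle s,a-v\rangle$.

(ii) Take $a$ as the origin. By (i), any $b,c\in B\setminus\{a\}$ satisfy $\langle s,b\rangle<0$ and $\langle s,c\rangle<0$ for a common direction $s$, so they do not lie in opposite closed quadrants. Thus each of the two pairs of opposite closed quadrants includes a quadrant that misses $B\setminus\{a\}$. These two quadrants are adjacent, so their union is a half-plane $\{z:\langle s',z\rangle\ge0\}$ for some direction $s'$. Then $a$ is extreme in direction $s'$. ∎

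The following notion governs both our negative and our positive result for four alternatives.

**Definition 1.** In a profile with four alternatives, a pair of alternatives is *blocked* if

- (B1) it occupies the first two positions of some voter's order, or
- (B2) all four orders in which it occupies the first and third positions occur in the profile.

**Lemma 2.** *If a profile with four alternatives has an embedding in which all four are extreme, then some pair is not blocked.*

*Proof.* Name the alternatives $E,W,N,S$ after their directions. Put $\omega=x_E-x_W$ and $\eta=y_N-y_S$. Exchanging the coordinates if necessary, assume $\omega\le\eta$. We show that $\{N,S\}$ is not blocked.

Consider a voter $v$ whose first choice is in $\{N,S\}$ and whose last choice is in $\{E,W\}$. Up to reflections, these choices are $N$ and $W$. She has $N\succ E$ and $S\succ W$, so
$$\eta\le D(v,N)+D(v,S)<D(v,E)+D(v,W).\tag{1}$$
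By Lemma 1(i), she sees $W$ to the west, and since $N\succ E$, she sees $E$ neither to the north nor to the west. If she saw $E$ to the east, the right side of (1) would be $\omega\le\eta$. So she sees $E$ to the south. As $S$ lies farther south, Lemma 1(i) forces $E\succ S$. This rules out (B1).

Moreover, (1) now gives
$$(x_v-x_N)+(y_v-y_S)<(y_v-y_E)+(x_v-x_W),$$
that is, $y_E-y_S<x_N-x_W$. Undoing the reflections, every order $a\succ b\succ c\succ d$ in the profile with $\{a,c\}=\{N,S\}$ satisfies
$$|y_b-y_c|<|x_a-x_d|.$$
Under (B2), the sum of these four inequalities would be $2\eta<2\omega$, a contradiction. ∎

## 5 The Minimal Sizes of Non-2-Manhattan Profiles

### 5.1 Three Voters and Six Alternatives

**Example 1.** The following profile is invariant under shifting all indices modulo 3.
$$\begin{aligned}
v_1&\colon\ b_2\succ b_3\succ a_1\succ a_2\succ a_3\succ b_1,\\
v_2&\colon\ b_3\succ b_1\succ a_2\succ a_3\succ a_1\succ b_2,\\
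v_3&\colon\ b_1\succ b_2\succ a_3\succ a_1\succ a_2\succ b_3.
\end{aligned}$$

**Theorem 2.** *The profile in Example 1 is not 2-Manhattan.*

*Proof.* In an embedding, the last choices $b_1,b_2,b_3$ are extreme in three different directions, two of which are opposite. By symmetry, let $b_1$ be westmost, $b_2$ eastmost, and $b_3$ northmost. By Lemma 1(ii), each $a_j$ is extreme in $\{a_j,b_1,b_2,b_3\}$, so it lies south of every $b_i$. Now apply Lemma 1(i) three times.

- Voter $v_3$ prefers $b_1$ and $b_2$ to $a_2$, so she can see $a_2$ only to the south. She also prefers $a_3$ to $a_2$, so $y_{a_2}<y_{a_3}$.
- Voter $v_1$ prefers $b_2,b_3,a_2$ to $a_3$, so she can see $a_3$ only to the west. Hence $x_{a_3}<x_{a_2}$.
- Voter $v_2$ prefers $b_1,b_3,a_2$ to $a_3$, so she can see $a_3$ only to the east. Hence $x_{a_3}>x_{a_2}$.

The last two conclusions contradict each other. ∎

### 5.2 Four Voters and Five Alternatives

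**Example 2.** The alternatives are $a,b_1,\dots,b_4$. For $i=1,\dots,4$, the order of voter $v_i$ ends with $a\succ b_i$ and is otherwise arbitrary.

**Theorem 3.** *No profile as in Example 2 is 2-Manhattan.*

*Proof.* In an embedding, each $b_i$ would be extreme by Lemma 1(i), and $a$ would be extreme by Lemma 1(ii). But at most four alternatives are extreme. ∎

### 5.3 Five Voters and Four Alternatives

**Example 3** (from [3]).
$$\begin{aligned}
v_1&\colon\ 1\succ2\succ3\succ4, & v_2&\colon\ 1\succ4\succ3\succ2, & v_3&\colon\ 2\succ4\succ3\succ1,\\
v_4&\colon\ 3\succ2\succ1\succ4, & v_5&\colon\ 3\succ4\succ1\succ2.
\end{aligned}$$

**Theorem 4.** *The profile in Example 3 is not 2-Manhattan.*

*Proof.* In an embedding, the last choices $1,2,4$ are extreme. So is $3$, by Lemma 1(ii) and voters $v_1,v_2,v_3$. However, $\{1,3\}$ satisfies (B2) and the other five pairs satisfy (B1), contrary to Lemma 2. ∎

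### 5.4 Tightness: Four Voters and Four Alternatives

The next construction realizes 19 of the 24 orders on four alternatives. Escoffier et al. [4] already showed that this number is attainable. We need to know which five orders are left out, so we give coordinates.

**Lemma 3.** *A profile with four alternatives in which some pair is not blocked is 2-Manhattan.*

*Proof.* Call the pair $\{N,S\}$ and the other alternatives $E,W$. Since (B2) fails, we can choose the names so that $S\succ E\succ N\succ W$ does not occur. For small $\varepsilon>0$, put
$$E=(4,-3),\quad W=(-4,-1),\quad N=(-1,4+\varepsilon),\quad S=(-3,-4-\varepsilon).$$

Since (B1) fails, a voter with first choice in $\{N,S\}$ and last choice in $\{E,W\}$ has one of the following three orders. The listed distances increase strictly, and they still do for small $\varepsilon$.

| order | voter's position | distances in this order, at $\varepsilon=0$ |
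|---|---|---|
| $N\succ E\succ S\succ W$ | $(3,2)$ | $4,5,6,7$ |
| $N\succ W\succ S\succ E$ | $(-3,2)$ | $2,3,6,7$ |
| $S\succ W\succ N\succ E$ | $(-4,-3)$ | $1,2,7,8$ |

Any other voter ranks $E$ or $W$ first, or ranks $N$ or $S$ last. By lowering the cost of her first choice or raising that of her last, respectively, we find a cost function $f$ with $f(E)+f(W)<f(N)+f(S)$. After an increasing affine rescaling, $f(E)+f(W)=0$ and $f(N)+f(S)=2$. Place her at $\varepsilon\cdot(f(W),\,f(S)-1)$. For small $\varepsilon$, her distance to each alternative $a$ is $4+\varepsilon f(a)$. ∎

**Proposition 2.** *Every profile with four voters and four alternatives is 2-Manhattan.*

*Proof.* At most four pairs satisfy (B1). At most one satisfies (B2), since this takes all four voters. There are six pairs, so Lemma 3 applies. ∎

### 5.5 Tightness: Three Voters and Five Alternatives

**Definition 2.** A profile with three voters is *split* if the voters can be named $u,v,w$ and $\mathcal A$ can be partitioned into $X$ and $Y$ so that $v$ agrees with $u$ on $X$ and with $w$ on $Y$.

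**Lemma 4.** *Every split profile is 2-Manhattan.*

*Proof.* Let $f$ be a cost function for $v$. Extend $f|_X$ to a cost function $g$ for $u$, and $f|_Y$ to a cost function $h$ for $w$. Put $u=(-M,2M)$, $v=(0,0)$, and $w=(M,-2M)$. Place
$$a\in X\ \text{ at }\ \bigl(3M+f(a),\,2M+h(a)\bigr),\qquad a\in Y\ \text{ at }\ -\bigl(3M+f(a),\,2M+g(a)\bigr).$$
For large $M$, the distances from $u,v,w$ to any alternative $a$ are $4M+g(a)$, $3M+f(a)$, and $4M+h(a)$, respectively. ∎

**Lemma 5.** *A profile with three voters and five alternatives is split if every two voters agree on some triple of alternatives.*

*Proof.* Number the voters $1,2,3$, with indices modulo 3. Let $T_i$ be a triple on which the two voters other than $i$ agree, and let $P_i=\mathcal A\setminus T_i$. If voter $i$ agrees with another voter on the pair $P_i$, the profile is split, with that other voter as $v$.

So assume that each voter $i$ disagrees with both others on $P_i$. Then the three pairs are distinct. For $j\ne i$, voter $i$ agrees with another voter on $T_j$, so $P_i\not\subseteq T_j$, that is, $P_i$ meets $P_j$. Hence the three pairs form a star or a triangle.

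**Case 1:** $P_i=\{z,a_i\}$ for all $i$. After renumbering the voters and possibly reversing all orders, we have $z\succ_1a_1$ and $z\succ_2a_2$. Then $a_2\succ_1z\succ_1a_1$ and $a_1\succ_2z\succ_2a_2$. This is impossible, since $a_1,a_2\in T_3$.

**Case 2:** $P_i=\{a_{i+1},a_{i+2}\}$ and $T_i=\{a_i,b,c\}$ for all $i$. If voter 1 ranked $a_1$ above both $a_2$ and $a_3$, we would have $a_3\succ_2a_1\succ_2a_2$ and $a_2\succ_3a_1\succ_3a_3$, although voters 2 and 3 agree on $P_1$. The reversed argument shows that she does not rank $a_1$ below both. Exchanging the indices 2 and 3 if necessary, we get $a_2\succ_1a_1\succ_1a_3$. This determines the other two orders on these alternatives:
$$a_{i+1}\succ_i a_i\succ_i a_{i+2}\qquad\text{for all } i.$$

Suppose voter $i$ prefers $b$ to some $a_j$. Then she prefers $b$ to $a_{i+2}$, and so does voter $i+1$, who agrees with her on $T_{i+2}$. Hence voter $i+1$ prefers $b$ to every $a_j$. Going around the cycle, either all voters rank $b$ above every $a_j$, or all rank it below every $a_j$. The same holds for $c$.

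All voters also agree on $\{b,c\}\subseteq T_1\cap T_2$, and therefore on $T_1$. So voter 2 agrees with voter 1 on $T_1$ and with voter 3 on $P_1$, and the profile is split. ∎

**Lemma 6.** *A profile with three voters $u,v,w$ and five alternatives is 2-Manhattan if $u$ and $w$ agree on no triple.*

*Proof.* It suffices to embed $u$ and $w$ with all alternatives on the boundary of $[0,1]^2$. We can then put $v$ at the center and move each alternative $a$ radially outward to distance $\frac12+\varepsilon\,\mathsf{rk}_v(a)$ from her. For small $\varepsilon>0$, this preserves the orders of $u$ and $w$.

*Choosing the costs.* Say that $a$ *dominates* $b$ if both $u$ and $w$ prefer $a$ to $b$. Let $U$ be the set of undominated alternatives and $L$ the set of alternatives that dominate nothing. By assumption, $\mathcal A=U\cup L$. On each of these two sets, $u$ and $w$ have opposite orders.

Take a cost function $g$ for $u$, and extend $-g|_U$ to a cost function $h$ for $w$. Then $g+h=0$ on $U$. Elsewhere $g+h>0$, since every other alternative is dominated by a member of $U$. Let $G=\max g$ and $H=\max h$. As $g$ is not constant, $G+H>0$. Replace $g$ by $(g+H)/(G+H)$ and $h$ by $(h+G)/(G+H)$. Now
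$$\max g=\max h=1,\qquad g+h\ge1,\qquad g+h=1\text{ on }U.\tag{2}$$
In particular, both functions take values in $[0,1]$.

*Placing the points.* For parameters $\alpha,\beta\ge0$, put $u=(-\frac\alpha2,\frac\alpha2)$ and $w=(1+\frac\beta2,\frac\beta2)$. Up to the additive constants $\frac\alpha2$ and $\frac\beta2$, their distances to a point $(x,y)\in[0,1]^2$ are the two entries of
$$\Phi(x,y)=\bigl(\max\{x,\,y-\alpha\},\ \max\{1-x,\,y-\beta\}\bigr).$$
So for each alternative $a$ we need a boundary point at which $\Phi=(g(a),h(a))$. For $a\in U$, the point $(g(a),0)$ works for all $\alpha,\beta$. If $U=\mathcal A$, we are done.

Otherwise some alternative dominates another, so $|L|\le4$. List the cost pairs of the members of $L$, with repetitions if necessary, as $(g_1,h_1),\dots,(g_4,h_4)$, where
$$g_1\le g_2\le g_3\le g_4=1,\qquad 1=h_1\ge h_2\ge h_3\ge h_4.\tag{3}$$
The two equalities hold because the last choices of $u$ and $w$ lie in $L$. Choose $\alpha=1-g_2$ and $\beta=1-h_3$. By (2) and (3), the following four points lie on the boundary of the square and have the required values:
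$$\begin{aligned}
\Phi(0,\,g_1+\alpha)&=(g_1,h_1), &\qquad \Phi(1-h_2,\,1)&=(g_2,h_2),\\
\Phi(g_3,\,1)&=(g_3,h_3), & \Phi(1,\,h_4+\beta)&=(g_4,h_4).
\end{aligned}$$
An alternative that has been offered several points may use any of them. ∎

**Proposition 3.** *Every profile with three voters and five alternatives is 2-Manhattan.*

*Proof.* If every two voters agree on some triple, apply Lemmas 5 and 4. Otherwise apply Lemma 6. ∎

*Proof of Theorem 1.* Propositions 1–3 give the "if" part, since the Manhattan property passes to subprofiles. Every remaining pair $(n,m)$ is coordinatewise at least $(3,6)$, $(4,5)$, or $(5,4)$. Extend the corresponding example arbitrarily to $n$ voters and $m$ alternatives. By Theorems 2–4, the resulting profile is not 2-Manhattan. ∎

## 6 Conclusion

We proved the size dichotomy for strict 2-Manhattan profiles without classifying voter positions or enumerating profiles. The proof also explains the threshold for four alternatives: a counterexample must block all six pairs, and this takes five voters.

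Two directions seem natural. The first is to find a similar replacement for the computer search behind the Euclidean result on three voters and seven alternatives [2]. The second is to determine the minimal sizes of non-$d$-Manhattan profiles for $d\ge3$, where the isometry with the maximum norm is no longer available.
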